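\documentclass[12pt]{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\ff}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\kk}{\kappa}
\newcommand{\ii}{\mathbf i}
\newcommand{\EE}{\mathrm E}
\newcommand{\PP}{\mathrm P}

\begin{document}

\title[Comparing mixtures of independences]{Comparing mixtures of classical and free independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

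\begin{abstract}
We ask how the moments of bounded $\ee$-independent variables change when free pairs are made classically independent. For positive or symmetric variables we write each mixed moment as the measure of a union of events, one for each $\ee$-non-crossing partition. Hence these moments can only increase. For arbitrary self-adjoint variables it follows that the Laplace transform of the sum and the convex hull of its spectrum can only grow. In contrast, we show by an example with five variables that Hein\"avaara's comparison of free and classical convolution, for test functions with non-negative fourth derivative, does not extend to a comparison between mixtures.
\end{abstract}

\maketitle

\section{Introduction}

M\l otkowski \cite{Mlo} attached to every simple graph, with adjacency matrix $\ee$, a rule for the calculation of mixed moments. Variables on adjacent vertices are classically independent, and the other pairs are free. Following Speicher and Wysocza\'nski \cite{SW}, we call this rule $\ee$-independence. The graphs on a given vertex set are ordered by inclusion, with freeness at the bottom and classical independence at the top. We want to know whether the variables feel this order. If we keep their individual distributions and add an edge, do the mixed moments grow? Does the sum of the variables spread out?

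The main result of \cite{SW} suggests that this might be so. It expresses a mixed moment as a sum of products of free cumulants, where the terms do not depend on $\ee$ and the range of summation $NC^\ee[\ii]$ grows with $\ee$. This settles the question when all cumulants are non-negative. For semicircular variables the resulting monotonicity of norms was noted and used by Oliveira Santos, Tripathi and Youssef \cite[Remark 2.3]{OTY}. Another easy case is that of group elements, where one has Kesten's observation \cite{Kes} that more relations give more closed walks. In general, however, the new terms have both signs. Already a projection of trace $\alpha\in(1/2,1)$ has a negative third cumulant.

We will show that the signed sum over $NC^\ee[\ii]$ can often be traded for a union over the same set. To see what this means, take one projection for each vertex and form a word in these projections. Then its expectation is obtained as follows.
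\begin{itemize}
\item
Toss an independent coin for each letter of the word. The probability of heads is the trace of that letter.
\item
Call the outcome a success if there is a partition in $NC^\ee[\ii]$ in which every block ends with heads.
\item
The mixed moment is the probability of success.
\end{itemize}
The coins do not depend on $\ee$, so monotonicity is evident from this description. Theorem \ref{thm:main} gives such a formula for all bounded variables which are positive or symmetrically distributed. The resulting inequalities resemble those of Griffiths \cite{Gri} for ferromagnets, with $\ee$ in the role of the coupling constants. After a shift they also apply to sums of arbitrary bounded self-adjoint variables.

For general distributions, the earlier comparison results we know of concern the two extreme graphs. Arizmendi and Johnston \cite{AJ} compared the logarithmic potentials of free and classical convolutions. Hein\"avaara \cite{Hei} proved that, for $f\in C^4(\RR)$,
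\begin{equation}\label{eq:hei}
\int f\,d(\mu\boxplus\nu)\leq\int f\,d(\mu*\nu)
\end{equation}
holds for all compactly supported $\mu,\nu$ if and only if $f^{(4)}\geq0$. He also compared the averages over all reorderings of a word in two variables. A multiplicative counterpart of \eqref{eq:hei} is given in \cite[Theorem 11.24]{Zh}. Our inequalities compare any two nested graphs, and they do so word by word. For sums they cover fewer test functions than \eqref{eq:hei}, and some such loss cannot be avoided: Theorem \ref{thm:pentagon} shows that adding an edge can \emph{decrease} the expectation of a function with $f^{(4)}\geq0$. This happens for the pentagon, the example with which \cite{SW} motivates $\ee$-independence.

The coins were suggested by the reading of multiplication in a Hecke algebra as a Markov chain \cite{DR}, together with the fact that right-angled Hecke algebras are graph products of two-dimensional algebras (see \cite{CKL}). For free variables there are also subtraction-free expansions of a different kind, in terms of Boolean cumulants \cite{FMNS,JL}. Our proofs do not rely on these works.

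\section{The setting}

Let $I$ be an index set and let $\ee=(\ee_{ij})_{i,j\in I}$ be a symmetric matrix with entries in $\{0,1\}$ and zero diagonal. We write $\ee\leq\ee'$ for the entrywise order. For the background on non-commutative probability spaces and free cumulants see \cite{NS}.

\begin{notation}
Let $\ii=(i(1),\dots,i(n))\in I^n$. We call $i(k)$ the \emph{colour} of $k$ and denote the partition of $\{1,\dots,n\}$ into colour classes by $\ker\ii$.

1) We write $\ii\in I_n^\ee$ if, for all $k<l$ with $i(k)=i(l)$, there is a $p$ with $k<p<l$, $i(p)\neq i(k)$ and $\ee_{i(k)i(p)}=0$.

2) $NC^\ee[\ii]$ is the set of partitions $\pi\leq\ker\ii$ in which two blocks, of colours $i$ and $j$, can cross only if $\ee_{ij}=1$. In particular, blocks of the same colour do not cross.

3) For elements $a_1,\dots,a_n$ and $V\subset\{1,\dots,n\}$, we write $a_V$ for the product of the $a_k$, $k\in V$, in increasing order of $k$.
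\end{notation}

Unital subalgebras $\cA_i$ of $(\cA,\ff)$ are \emph{$\ee$-independent} if $\cA_i$ and $\cA_j$ commute for $\ee_{ij}=1$, and if $\ff(a_1\cdots a_n)=0$ for all $\ii\in I_n^\ee$ and all centred $a_k\in\cA_{i(k)}$. In this situation \cite[Theorem 5.2]{SW} says that, for all $\ii\in I^n$ and $a_k\in\cA_{i(k)}$,
\begin{equation}\label{eq:SW}
\ff(a_1\cdots a_n)=\sum_{\pi\in NC^\ee[\ii]}\kk_\pi(a_1,\dots,a_n),
\end{equation}
where $\kk_\pi$ is the product of the free cumulants of the blocks. Here $\ff$ is any unital linear functional; it need not be positive or tracial. Expanding the cumulants in moments, we get
\begin{equation}\label{eq:universal}
\ff(a_1\cdots a_n)=\sum_{\sigma\leq\ker\ii}c(\sigma)\prod_{V\in\sigma}\ff(a_V),
\end{equation}
with coefficients $c(\sigma)$ which depend only on $\sigma$, $\ii$ and $\ee$.

We will keep the spaces $(\cA_i,\ff_i)$ fixed and let $\ee$ vary. By \cite{Mlo} they can be realized as $\ee$-independent subalgebras, and this construction preserves positivity and traciality. We denote the resulting functional on the unital algebraic free product of the $\cA_i$ by $\ff_\ee$. On a single $\cA_i$ we just write $\ff$.

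If the $\cA_i$ are $C^*$-algebras with tracial states, then norms, spectra and functional calculus refer to the GNS representation of $\ff_\ee$. The trace is faithful there, and so
\begin{equation}\label{eq:norm}
\|a\|_\ee=\lim_{m\to\infty}\ff_\ee\bigl((a^*a)^m\bigr)^{1/2m}.
\end{equation}

\section{The definition of cancellation models}

The canonical trace on a group algebra records whether a word cancels to the neutral element. We keep only three properties of this notion of cancellation, and we allow the letters to be random.

\begin{definition}
1) A subset $K$ of a monoid $M$ is a \emph{cancellation set} if, for all $m,m',w\in M$, we have the following.
\begin{itemize}
\item[(K1)] $1\in K$.
\item[(K2)] If $w\in K$ and $mm'\in K$, then $mwm'\in K$.
\item[(K3)] If $w\in K$ and $wm\in K$, then $m\in K$.
\end{itemize}

2) Let $\cC$ be a subset of a non-commutative probability space $(\cA,\ff)$. A \emph{cancellation model} for $\cC$ consists of a measurable space $\Omega$, a cancellation set $K$ in the monoid of finite words over $\Omega$, and a $\sigma$-finite positive measure $\lambda_a$ on $\Omega$ for each $a\in\cC$. We require that each $K\cap\Omega^n$ is measurable and that
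$$\ff(a_1\cdots a_n)=(\lambda_{a_1}\otimes\cdots\otimes\lambda_{a_n})(K\cap\Omega^n)$$
for all $n\geq1$ and $a_1,\dots,a_n\in\cC$.
\end{definition}

Note that an element of $K$ may be inserted anywhere, but we only ask that it can be removed at the beginning of a word. This leaves room for the following model, which is the important one for us.

\begin{notation}
Equip $L^\infty(0,1)$ with the Lebesgue integral, and let $\cD$ be the cone of its non-negative non-increasing functions. For $0<\alpha\leq1$ let $e_\alpha\in\cD$ be the indicator function of $(0,\alpha)$. Every $a\in\cD$ can be written as $a=\int e_\alpha\,d\nu_a(\alpha)$ with a finite positive measure $\nu_a$ on $(0,1]$.
\end{notation}

\begin{proposition}\label{prop:model}
The cone $\cD$ has the following cancellation model. A letter is a pair $(\alpha,\xi)\in\Omega=(0,1]^2$; we call $\alpha$ its level and $\xi$ its mark. The measure $\lambda_a$ is the product of $\nu_a$ and Lebesgue measure. A word $(\alpha_1,\xi_1)\cdots(\alpha_n,\xi_n)$ belongs to $K$ if and only if
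\begin{equation}\label{eq:condition}
\xi_k\beta_k\leq\alpha_k\quad\text{for all $k$},\qquad\text{where }\beta_k=\min(1,\alpha_{k+1},\dots,\alpha_n).
\end{equation}
\end{proposition}

\begin{proof}
The empty word is in $K$. The condition on a letter involves only this letter and those to its right, which gives (K3). It can only become weaker when further letters are inserted, which gives (K2).

For fixed levels and independent uniform marks, the probability of \eqref{eq:condition} is
$$\prod_{k=1}^n\frac{\min(\alpha_k,\beta_k)}{\beta_k}
=\prod_{k=1}^n\frac{\beta_{k-1}}{\beta_k}
=\min(\alpha_1,\dots,\alpha_n)=\ff(e_{\alpha_1}\cdots e_{\alpha_n}).$$
Now integrate over the levels.
\end{proof}

If all levels are equal to $\alpha$, then \eqref{eq:condition} just says that $\xi_n\leq\alpha$. This is the rule from the Introduction that a block has to end with heads.

\begin{example}\label{ex:models}
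1) A bounded self-adjoint variable $x$ has the same distribution as its non-increasing quantile function in $L^\infty(0,1)$. Hence the bounded non-negative non-decreasing functions of $x$ have a cancellation model. In particular, every bounded positive variable has one, jointly with all its powers.

2) A countable group $G$ has a model, as a subset of $\CC G$ with the canonical trace. Take $\Omega=G$ and $\lambda_g=\delta_g$, and let $K$ consist of the words with product $1$.

3) If $\cC$ and $\cC'$ have models, then so does the set of all $a\otimes a'$ with $a\in\cC$ and $a'\in\cC'$. Take $\Omega\times\Omega'$ with the measures $\lambda_a\otimes\lambda_{a'}$, and require that both components of a word cancel. A bounded self-adjoint $x$ with symmetric distribution is distributed like $g\otimes|x|$, where $g$ generates $\ZZ/2\ZZ$. So every such $x$ has a model.

4) A variable with non-negative free cumulants $\kk_r$ has a model. Take $\Omega=\{-1,0,1,\dots\}$, with mass $1$ at $-1$ and mass $\kk_{r+1}$ at $r\geq0$. Let $K$ consist of the words with non-negative partial sums and total sum $0$. This is the encoding of non-crossing partitions by \L ukasiewicz paths \cite[Lecture 9]{NS}.
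\end{example}

\section{$\ee$-independence and the $\ee$-products of monoids}

In the graph product of groups of Green \cite{Gre}, the group algebras of the factors are $\ee$-independent for the canonical trace \cite[Proposition 4.2]{SW}. We need the corresponding fact for arbitrary cancellation sets.

\begin{definition}
Let $M_i$ ($i\in I$) be monoids with cancellation sets $K_i$.

1) The \emph{$\ee$-product} $M$ of the $M_i$ is their free product, divided by the relations that $M_i$ and $M_j$ commute for $\ee_{ij}=1$. Each $M_i$ is a retract, and thus a submonoid, of $M$.

2) Let $m_k\in M_{i(k)}$ for $k=1,\dots,n$. A partition $\pi\leq\ker\ii$ \emph{cancels} $(m_1,\dots,m_n)$ if, for each block $V\in\pi$, the product $m_V$ lies in the cancellation set of its colour. We put $\tau_\ee(m_1,\dots,m_n)=1$ if some $\pi\in NC^\ee[\ii]$ cancels the tuple, and $\tau_\ee(m_1,\dots,m_n)=0$ otherwise. The empty tuple gets the value $1$.
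\end{definition}

\begin{proposition}\label{prop:monoids}
1) The number $\tau_\ee(m_1,\dots,m_n)$ depends only on the product $m_1\cdots m_n\in M$. So $\tau_\ee$ defines a unital linear functional on $\CC M$. On $M_i$ it is the indicator function of $K_i$.

2) The algebras $\CC M_i$ are $\ee$-independent in $(\CC M,\tau_\ee)$.
\end{proposition}

\begin{proof}
1) We have to check invariance under the three kinds of defining relations of $M$.

A letter $1$ can be added as a singleton, by (K1). It can also be removed from any block without changing the product of that block.

If we exchange two neighbours of colours $i$ and $j$ with $\ee_{ij}=1$, and carry the partition along, then no $m_V$ changes. A new crossing can only arise between the blocks of these two points, and such a crossing is allowed.

Finally, let $i(k)=i(k+1)$, and compare our tuple with the one in which $m_k,m_{k+1}$ are replaced by their product. The partitions for the shorter tuple correspond to those partitions for the longer one which join $k$ and $k+1$. So assume that $\pi\in NC^\ee[\ii]$ cancels the longer tuple and has different blocks $V\ni k$ and $W\ni k+1$. We show that they can be merged. They have the same colour and so do not cross. Hence one of them is an interval of $V\cup W$, and (K2) gives $m_{V\cup W}\in K_{i(k)}$. Now draw the points on a circle, and let $B$ be a block which crosses neither $V$ nor $W$. Each of $V$ and $W$ lies in one of the arcs into which $B$ cuts the circle. It is the same arc, because $k$ and $k+1$ are neighbours. Thus $B$ does not cross $V\cup W$, and the merged partition is again in $NC^\ee[\ii]$.

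2) The commutation relations hold by construction. The centred elements of $\CC M_i$ are spanned by the elements $m^\circ=m-\tau_\ee(m)1$ with $m\in M_i$. So we have to show that $\tau_\ee(m_1^\circ\cdots m_n^\circ)=0$ for $\ii\in I_n^\ee$ and $m_k\in M_{i(k)}$.

We start with an observation. Suppose that $m_p\notin K_{i(p)}$ for all $p<k$. Consider any tuple which begins with $m_1,\dots,m_k$, and any $\ee$-non-crossing partition $\pi$ which cancels it. Then
\begin{equation}\label{eq:separate}
\text{the points $1,\dots,k$ lie in different blocks of $\pi$.}
\end{equation}
Otherwise, choose $j<l\leq k$ in a common block, with $l-j$ minimal. Since $\ii\in I_n^\ee$, there is a $p$ between them with $i(p)\neq i(j)$ and $\ee_{i(j)i(p)}=0$. The block of $p$ may not cross that of $j$, so it lies between $j$ and $l$. By minimality it is a singleton. This gives $m_p\in K_{i(p)}$, a contradiction.

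If no $m_k$ lies in $K_{i(k)}$, then $m_k^\circ=m_k$ for all $k$. By \eqref{eq:separate} a cancelling partition would consist of singletons, which is impossible. So the value is $0$.

Otherwise, let $k$ be the first index with $m_k\in K_{i(k)}$. We claim that
$$\tau_\ee(m_1\cdots m_{k-1}m_k\,m)=\tau_\ee(m_1\cdots m_{k-1}\,m)\qquad\text{for all $m\in M$}.$$
Write $m$ as a product of letters. From a cancelling partition for the right hand side we get one for the left hand side by adding the singleton $\{k\}$. Conversely, in a cancelling partition for the left hand side, $k$ is the first point of its block by \eqref{eq:separate}, so it can be removed by (K3). This proves the claim. Hence $\tau_\ee$ vanishes on the right ideal generated by
$$m_1\cdots m_{k-1}(m_k-1)=m_1^\circ\cdots m_k^\circ,$$
and this ideal contains $m_1^\circ\cdots m_n^\circ$.
\end{proof}

\section{Description of $\ee$-independence via cancellation}

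We can now state our main result. As in \eqref{eq:SW}, the matrix $\ee$ enters only through the set of partitions.

\begin{theorem}\label{thm:main}
For each $i\in I$, let $\cC_i\subset\cA_i$ have a cancellation model with alphabet $\Omega_i$. Consider $\ii\in I^n$ and $a_k\in\cC_{i(k)}$. For $\pi\leq\ker\ii$, let $E_\pi$ be the set of tuples in $\Omega_{i(1)}\times\cdots\times\Omega_{i(n)}$ which are cancelled by $\pi$. Then, for every $\ee$,
\begin{equation}\label{eq:main}
\ff_\ee(a_1\cdots a_n)=(\lambda_{a_1}\otimes\cdots\otimes\lambda_{a_n})\Bigl(\,\bigcup_{\pi\in NC^\ee[\ii]}E_\pi\Bigr).
\end{equation}
\end{theorem}

Before the proof, we test the formula on the two extreme graphs. If $\ee_{ij}=1$ for all $i\neq j$, then $\ker\ii$ belongs to $NC^\ee[\ii]$. Every $\pi\in NC^\ee[\ii]$ is non-crossing on each colour class, so repeated use of (K2) gives $E_\pi\subset E_{\ker\ii}$. The right hand side of \eqref{eq:main} is therefore $\prod_{V\in\ker\ii}\ff(a_V)$, as it should be for classically independent variables.

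For the other extreme, take the word $pqpq$ in two free projections of traces $\alpha$ and $\beta$. The last two coins must show heads. If the first two both show tails, then we need the crossing blocks $\{1,3\}$ and $\{2,4\}$. In all other cases there is a non-crossing choice. Thus
$$\ff(pqpq)=\alpha\beta\bigl(1-(1-\alpha)(1-\beta)\bigr)=\alpha^2\beta+\alpha\beta^2-\alpha^2\beta^2,$$
which is the familiar value.

Since $NC^\ee[\ii]\subset NC^{\ee'}[\ii]$ for $\ee\leq\ee'$, the theorem and \eqref{eq:norm} give the following.

\begin{corollary}\label{cor:monotone}
Let $\ee\leq\ee'$, and let each $\cC_i\subset\cA_i$ have a cancellation model. Let $P$ be a non-commutative polynomial with non-negative coefficients in elements of the sets $\cC_i$. Then
$$0\leq\ff_\ee(P)\leq\ff_{\ee'}(P).$$
If the $\cA_i$ are $C^*$-algebras with tracial states and the $\cC_i$ are closed under adjoints, then also $\|P\|_\ee\leq\|P\|_{\ee'}$.

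In particular, both inequalities hold for polynomials with non-negative coefficients in bounded self-adjoint variables $x_i$ ($i\in I$), each of which is positive or has a symmetric distribution.
\end{corollary}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $M_i$ be the monoid of words over $\Omega_i$, with the cancellation set $K_i$ of the model. The indicator function of the union in \eqref{eq:main} is $(\omega_1,\dots,\omega_n)\mapsto\tau_\ee(\omega_1\cdots\omega_n)$. By Proposition \ref{prop:monoids} we may apply \eqref{eq:universal} in $(\CC M,\tau_\ee)$, and so
$$\tau_\ee(\omega_1\cdots\omega_n)=\sum_{\sigma\leq\ker\ii}c(\sigma)\prod_{V\in\sigma}\tau_\ee(\omega_V).$$
We integrate this identity against $\lambda_{a_1}\otimes\cdots\otimes\lambda_{a_n}$. For a block $V$ of colour $i$, the factor $\tau_\ee(\omega_V)$ is the indicator of $\omega_V\in K_i$. Its integral over the coordinates in $V$ is $\ff(a_V)$, by the definition of a model. Different blocks involve different coordinates. Hence the measure of the union is
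$$\sum_{\sigma\leq\ker\ii}c(\sigma)\prod_{V\in\sigma}\ff(a_V).$$
By \eqref{eq:universal}, now applied to $\ff_\ee$, this is $\ff_\ee(a_1\cdots a_n)$.
\end{proof}

\begin{remark}
1) Some hypothesis on the letters is needed in Corollary \ref{cor:monotone}. For centred $x$ and $y$, the moment $\ff(xyxyx)$ is $0$ in the free case and $\ff(x^3)\ff(y^2)$ in the classical case, and the latter can be negative. It is also not enough that every single letter is positive. For $aba'b'$, the classical value minus the free value is
$$\bigl(\ff(aa')-\ff(a)\ff(a')\bigr)\bigl(\ff(bb')-\ff(b)\ff(b')\bigr).$$
This is negative for non-trivial projections $a$, $a'=1-a$ and $b=b'$.

2) The final remark of \cite{SW}, due to C\'ebron, points out that one may allow crossings inside a colour in \eqref{eq:SW}, at the price of passing from free to classical cumulants. For the model of Proposition \ref{prop:model}, formula \eqref{eq:main} holds unchanged under both conventions. Indeed, if two cancelling blocks of the same colour cross, then their union still satisfies \eqref{eq:condition}, and a block which crosses neither of them does not cross their union.
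\end{remark}

\section{Inequalities for words and for sums}

For letters from $\cD$ we can say exactly when the inequality is strict, and we can also vary the letters. For $a,b\in\cD$ we write $a\prec b$ if $\int_0^ta\leq\int_0^tb$ for all $t\in(0,1]$.

\begin{theorem}\label{thm:words}
Let $\cA_i=L^\infty(0,1)$ for all $i$, let $\ii\in I^n$, and regard $a_k,b_k\in\cD$ as elements of $\cA_{i(k)}$.

1) Let $\ee\leq\ee'$, and assume that no $a_k$ is constant. Then
$$\ff_\ee(a_1\cdots a_n)<\ff_{\ee'}(a_1\cdots a_n)$$
if and only if $\ii$ has a subsequence $(j,j',j,j')$ with $\ee_{jj'}<\ee'_{jj'}$.

2) If $a_k\prec b_k$ for all $k$, then $\ff_\ee(a_1\cdots a_n)\leq\ff_\ee(b_1\cdots b_n)$.

3) For every $\ee$ we have
$$\prod_{k=1}^n\ff(a_k)\leq\ff_\ee(a_1\cdots a_n)\leq\prod_{V\in\ker\ii}\ff(a_V).$$
\end{theorem}

\begin{proof}
We use the model of Proposition \ref{prop:model}. A partition cancels a tuple if and only if \eqref{eq:condition} holds at every point $k$, with $\beta_k$ computed inside the block of $k$.

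1) If there is no such subsequence, then $NC^\ee[\ii]=NC^{\ee'}[\ii]$ and we have equality. If there is one, then the points of colours $j$ and $j'$, read in their order, form at least four maximal runs of constant colour. Let $R_1<R_2<R_3<R_4$ be the last four runs, and put $r=\max R_1$ and $s=\max R_2$.

As no $a_k$ is constant, the levels with $\bar\alpha:=\max_k\alpha_k<1$ form a set of positive measure. For such levels, the marks with
$$\xi_k\leq\alpha_k\quad(k\neq r,s),\qquad\alpha_k<\xi_k\leq\alpha_k/\bar\alpha\quad(k=r,s)$$
have positive probability. For these marks, a partition $\pi\leq\ker\ii$ cancels the tuple if and only if neither $r$ nor $s$ is the last point of its block. This means that $r$ is joined to some $r'\in R_3$ and $s$ to some $s'\in R_4$. These two blocks cross, so $\pi\notin NC^\ee[\ii]$. On the other hand, $\{r,r'\}$ and $\{s,s'\}$, completed by singletons, give a cancelling partition in $NC^{\ee'}[\ii]$. So the two unions in \eqref{eq:main} differ by a set of positive measure.

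2) We change one letter at a time. Since $\ff_\ee$ is a trace, it suffices to change the first one. Fix $\omega_2,\dots,\omega_n$, and consider those $\pi\in NC^\ee[\ii]$ for which the conditions at the points $2,\dots,n$ hold. These conditions do not involve $\omega_1$. If there is no such $\pi$, then no $\omega_1$ contributes to \eqref{eq:main}. Otherwise, let $z\in(0,1]$ be the smallest value of $\beta_1$ among these partitions. Then $\omega_1=(\alpha_1,\xi_1)$ contributes if and only if $\xi_1z\leq\alpha_1$. The $\lambda_{a_1}$-measure of this set is
$$\int\frac{\min(\alpha,z)}{z}\,d\nu_{a_1}(\alpha)=\frac1z\int_0^za_1(t)\,dt,$$
which does not decrease when $a_1$ is replaced by $b_1$. Now integrate over $\omega_2,\dots,\omega_n$.

3) The lower bound follows from 2), because $\ff(a)1\prec a$. The upper bound is the comparison with the complete graph.
\end{proof}

For sums we need neither positivity nor symmetry.

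\begin{theorem}\label{thm:sums}
Let $I$ be finite and $\ee\leq\ee'$. For each $i$, let $x_i$ be a self-adjoint element of a $C^*$-algebra $\cA_i$ with a tracial state, with $l_i\leq x_i\leq r_i$. Put $S=\sum x_i$, $l=\sum l_i$ and $r=\sum r_i$.

1) We have $\ff_\ee(f(S))\leq\ff_{\ee'}(f(S))$ for all functions
$$f(t)=f_0(t)+\sum_{m\geq4}c_m(t-l)^m+\sum_{m\geq4}d_m(r-t)^m,$$
where $f_0$ is a real polynomial of degree at most $3$, all $c_m,d_m$ are non-negative, and both series converge on $[l,r]$. This includes $e^{\lambda t}$ for all $\lambda\in\RR$, and $-\log|z-t|$ and $|z-t|^{-1}$ for all real $z\notin[l,r]$.

2) The convex hull of the spectrum of $S$ for $\ee$ is contained in the one for $\ee'$. In particular, $\|S\|_\ee\leq\|S\|_{\ee'}$.
\end{theorem}

\begin{proof}
A crossing needs four points, so $\ff_\ee(f_0(S))$ does not depend on $\ee$. Apply Corollary \ref{cor:monotone} once to the positive variables $x_i-l_i$ and once to the positive variables $r_i-x_i$. It shows that the moments and the norms of $S-l$ and of $r-S$ are monotone in $\ee$. This gives 1), since the two series converge uniformly on $[l,r]$. It also gives 2), since the extreme points of the spectrum are $l+\|S-l\|_\ee$ and $r-\|r-S\|_\ee$.
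\end{proof}

\begin{example}
The theorem also says something about the two usual convolutions. On four vertices, let $\ee$ have the edges $12$ and $34$, and let $\ee'$ have in addition the edges $14$ and $23$. For compactly supported probability measures $\mu_1,\dots,\mu_4$, the two distributions of $S$ are
$$(\mu_1*\mu_2)\boxplus(\mu_3*\mu_4)\qquad\text{and}\qquad(\mu_1\boxplus\mu_3)*(\mu_2\boxplus\mu_4).$$
So the Laplace transform of the first is bounded by that of the second on all of $\RR$. Moreover, the support of the first lies in the convex hull of the support of the second.
\end{example}

\section{The pentagon and the fourth derivative}

All functions in Theorem \ref{thm:sums} satisfy $f^{(4)}\geq0$ on $(l,r)$, and one might expect that this condition alone is sufficient. There is good evidence for this. The order defined by such functions is preserved under classical convolution and, by a theorem of Soong \cite{So}, under free convolution. By \eqref{eq:hei}, the integral of $f$ can therefore only grow if one $\boxplus$ in an iterated convolution is replaced by $*$. Nevertheless, the expectation is wrong for general mixtures.

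\begin{theorem}\label{thm:pentagon}
Consider five self-adjoint variables $u,p,y,q,v$, one for each vertex, such that
\begin{itemize}
\item $u$ and $v$ take the values $\pm1$ with probability $1/2$ each,
\item $p$ and $q$ are projections of trace $4/5$,
\item $y$ takes the values $0$ and $3/2$ with probability $1/2$ each.
\end{itemize}
Let $\ee$ be the path with the edges $up$, $py$, $yq$, $qv$, and let $\ee'$ be the pentagon obtained by adding the edge $uv$. Put $S_t=tu+p+y+q+tv$. Then there is a real polynomial $f$ with $f^{(4)}\geq0$ on $\RR$ such that
$$\ff_{\ee'}(f(S_t))<\ff_\ee(f(S_t))$$
for all sufficiently small $t>0$.
\end{theorem}

\begin{proof}
Put $H=p+q+y$. We will write the leading term of the difference as the integral of $f^{(4)}$ against a signed measure, and then find an interval on which this measure is negative.

\emph{Step 1: the crossing moment.}
For $h_1,\dots,h_4$ in the algebra generated by $p,q,y$, put
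$$L(h_1,h_2,h_3,h_4)=\ff_{\ee'}(uh_1vh_2uh_3vh_4).$$
In this algebra $p$ and $q$ are free, and $y$ is classically independent from the pair. Let $p^\circ,q^\circ,y^\circ$ be the centred variables. The algebra is then spanned by the mutually orthogonal elements $w$ and $wy^\circ$, where $w$ runs through the alternating products of $p^\circ$ and $q^\circ$, including the empty one.

Let each $h_k$ be one of these elements, and compute $L$ by \eqref{eq:SW}. Only partitions without singletons contribute. In such a partition the two $u$'s form a block, and so do the two $v$'s. A block of colour $y$ may cross neither of them, so it is confined to one $h_k$ and would be a singleton. Hence no $y^\circ$ can occur. Furthermore, no block contains two letters from the same $h_k$. Indeed, between two such letters at minimal distance there is a letter of the other colour, and it would be a singleton.

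A $q^\circ$ in $h_1$ must therefore be joined to a letter of $h_2$, since its block may not cross the block of the $u$'s. Likewise, a $p^\circ$ in $h_1$ must be joined to a letter of $h_4$. If the $q^\circ$ stands before the $p^\circ$, then these two blocks cross, which is not allowed. So $L$ vanishes unless $h_1\in\{1,p^\circ,q^\circ,p^\circ q^\circ\}$.

Put $p_1=p$, $p_0=1-p$, $q_1=q$, $q_0=1-q$, and $\gamma_a=\ff(p_a)=\ff(q_a)$. We have shown that an arbitrary $h_1$ may be replaced in $L$ by its orthogonal projection onto the span of the four elements $p_aq_b$. These are orthogonal, with squared norms $\gamma_a\gamma_b$. By traciality and the symmetry $(u,p)\leftrightarrow(v,q)$, the same holds for $h_3$, and it holds for $h_2$ and $h_4$ with the elements $q_bp_a$.

Since $u$ commutes with $p$ and $v$ commutes with $q$, the number
$$L(p_aq_b,\,q_{b'}p_c,\,p_{c'}q_d,\,q_{d'}p_{a'})$$
vanishes unless $(a',b',c',d')=(a,b,c,d)$. In that case it equals
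$$\ff_{\ee'}(p_a\,u\,q_b\,v\,p_c\,u\,q_d\,v)=\gamma_a\gamma_b\gamma_c\gamma_d,$$
because in \eqref{eq:SW} the four projections have to be singletons.

For a polynomial $g$ put $\mu_{ab}(g)=\ff_{\ee'}(q_bp_a\,g(H))$. The order of $q_b$ and $p_a$ does not matter here, because $[p,q]=[p,H]$ and $\ff_{\ee'}$ is a trace. By symmetry we then have $\mu_{ab}=\mu_{ba}$. Altogether,
\begin{equation}\label{eq:L}
L\bigl(g_1(H),\dots,g_4(H)\bigr)=\sum_{a,b,c,d}
\frac{\mu_{ab}(g_1)\mu_{bc}(g_2)\mu_{cd}(g_3)\mu_{da}(g_4)}{\gamma_a\gamma_b\gamma_c\gamma_d}.
\end{equation}

\emph{Step 2: the measures $\mu_{ab}$.}
The standard $R$-transform calculation for two free projections gives the distribution of $p+q$ as
$$\mu=\frac35\,\delta_2+\frac{\sqrt{16/25-(s-1)^2}}{\pi s(2-s)}\,1_{[1/5,\,9/5]}(s)\,ds.$$
We have $pq+qp=(p+q)^2-(p+q)$, and $\ff_{\ee'}(p\,g(H))=\ff_{\ee'}(q\,g(H))$. Hence $\mu_{ab}$ is given by the signed measure
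$$\mu_{ab}=(Q_{ab}\cdot\mu)*\tfrac12(\delta_0+\delta_{3/2}),$$
where
$$Q_{11}=\tfrac12s(s-1),\quad Q_{10}=Q_{01}=\tfrac12s(2-s),\quad Q_{00}=\tfrac12(s-1)(s-2).$$
Only $\mu_{11}$ has atoms; they lie at $2$ and $7/2$. Apart from these atoms, all four measures have bounded densities. Write $\mu_{11}=\frac3{10}\delta_2+\tilde\mu_{11}$, and put $\tilde\mu_{ab}=\mu_{ab}$ in the other cases. We will use two facts.
\begin{itemize}
\item The function $|s-2|^{-1/2}$ is integrable for every $|\tilde\mu_{ab}|$.
\item Near $s=2$ the measure $\tilde\mu_{11}$ has a smooth density. Its value at $2$ is a negative number $-\eta$, because $Q_{11}(1/2)<0$.
\end{itemize}
By \eqref{eq:L}, the crossing moment is the integral of $g_1\otimes\cdots\otimes g_4$ against
$$\Phi=\sum_{a,b,c,d}\frac{\mu_{ab}\otimes\mu_{bc}\otimes\mu_{cd}\otimes\mu_{da}}{\gamma_a\gamma_b\gamma_c\gamma_d}.$$
This is a finite signed measure on $\RR^4$ with compact support. It is invariant under cyclic shifts of the coordinates.

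\emph{Step 3: the leading term.}
Expand $S_t^N$ into words in $u$, $v$ and $H$, and consider a word with at most four letters from $\{u,v\}$. The two sets of partitions in \eqref{eq:SW} coincide, unless these letters read $uvuv$ or $vuvu$. In these two cases $\ff_\ee$ vanishes, since one of the four letters has to be a singleton. For $\ff_{\ee'}$ the two cases contribute equally, by symmetry. Using traciality and then the cyclic invariance of $\Phi$, we find that the coefficient of $t^4$ in $\ff_{\ee'}(S_t^N)-\ff_\ee(S_t^N)$ is
$$2\sum(n_4+1)\int s_1^{n_1}\cdots s_4^{n_4}\,d\Phi=\frac N2\sum\int s_1^{n_1}\cdots s_4^{n_4}\,d\Phi.$$
Here the sums run over all $n_1,\dots,n_4\geq0$ with $n_1+\dots+n_4=N-4$.

Let $\theta$ be uniformly distributed on the simplex $\{\theta\in[0,1]^4:\sum\theta_k=1\}$. Then $\EE[\theta_1^{n_1}\cdots\theta_4^{n_4}]=6\,n_1!\cdots n_4!/(N-1)!$, and so, for $f(x)=x^N$,
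$$\EE\bigl[f^{(4)}(\theta\cdot s)\bigr]=6N\sum s_1^{n_1}\cdots s_4^{n_4}.$$
By linearity we obtain, for every polynomial $f$,
\begin{equation}\label{eq:leading}
\ff_{\ee'}(f(S_t))-\ff_\ee(f(S_t))=\frac{t^4}{12}\int f^{(4)}\,d\rho+O(t^5),
\end{equation}
where $\rho(B)=\int\PP(\theta\cdot s\in B)\,d\Phi(s)$.

\emph{Step 4: $\rho$ is not positive.}
For small $\delta>0$ put $J=(2,2+\delta)$ and $F(s)=\PP(\theta\cdot s\in J)$. We claim that
\begin{equation}\label{eq:F}
F(s)\leq 6\delta/D,\qquad\text{where }D=\max_k|s_k-2|.
\end{equation}
We may assume that $D\geq2\delta$ and $F(s)>0$. Let $s_j$ be the largest and $s_k$ the smallest coordinate. The interval $[s_k,s_j]$ meets $J$, so $s_j-s_k\geq D-\delta\geq D/2$. Conditionally on the other two coordinates of $\theta$, the variable $\theta\cdot s$ is uniform on an interval of length $(\theta_j+\theta_k)(s_j-s_k)$. Since $\EE[(\theta_j+\theta_k)^{-1}]=3$, this proves \eqref{eq:F}.

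Now insert $\mu_{11}=\frac3{10}\delta_2+\tilde\mu_{11}$ into $\rho(J)=\int F\,d\Phi$ and multiply out. The term with four factors $\delta_2$ is zero, as $2\notin J$. A term with at least two factors of the form $\tilde\mu_{ab}$, say in the positions $j$ and $k$, is $O(\delta)$. This follows from the first fact in Step 2, since \eqref{eq:F} gives
$$F(s)\leq6\delta\,|s_j-2|^{-1/2}|s_k-2|^{-1/2}.$$
There remain the terms with exactly three factors $\delta_2$. They force $a=b=c=d=1$, and their sum is
$$C\int\PP\bigl(0<\theta_1(s-2)<\delta\bigr)\,d\tilde\mu_{11}(s),\qquad C=4\,(3/10)^3\gamma_1^{-4}.$$
The integrand vanishes for $s\leq2$ and is at most $1$ on $J$. For $s\geq2+\delta$ it equals
$$1-\Bigl(1-\frac\delta{s-2}\Bigr)^3=\frac{3\delta}{s-2}+O\Bigl(\frac{\delta^2}{(s-2)^2}\Bigr).$$
The second fact in Step 2 now gives
$$\rho(J)=-3C\eta\,\delta\log(1/\delta)+O(\delta),$$
which is negative for small $\delta$.

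Fix such a $\delta$. Approximating the indicator of $J$ from below, we find a continuous $g\geq0$ with $\int g\,d\rho<0$. Approximating $\sqrt g$ uniformly on the support of $\rho$, we find a real polynomial $h$ with $\int h^2\,d\rho<0$. By \eqref{eq:leading}, any real polynomial $f$ with $f^{(4)}=h^2$ has the required property.
\end{proof}

\begin{remark}
The test functions for which $\ff_\ee(f(S))$ is always monotone in $\ee$ thus include all exponentials, but not all functions with $f^{(4)}\geq0$. We have not determined this class exactly. In particular, Corollary \ref{cor:monotone} gives the monotonicity of all moments of $S$ if each summand is positive or symmetric, but we do not know whether the even moments are monotone for arbitrary self-adjoint summands.
\end{remark}

\end{document}
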